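\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\softmax}{softmax}

\title{The Noether Number Governs Smooth Simulation of\\ Equivariant Attention by Invariant Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way of making a transformer equivariant to a finite group $G$ is to make every attention score invariant. With one head this loses nothing, but an equivariant layer with several heads may also permute them. We determine the cost of recovering such layers from invariant scores. We allow any depth and arbitrary smooth equivariant token-wise maps, but no positional encodings, and we measure size by the total dimension of all keys and values. Fix a nontrivial group $G$ with Noether number $\beta$. We exhibit an ordinary equivariant attention layer of width $d$, with identity weights, for which size $\Omega(d^\beta)$ is needed to match the values and first $\beta$ derivatives to accuracy $d^{-\beta/2}$ on sequences of at least $d^{\beta-1}$ tokens. Conversely, two blocks of size $d^\beta\operatorname{polylog}d$ achieve this accuracy for every bias-free equivariant attention layer with bounded weights and a bounded number of heads. The optimal exponent is therefore $n$ for the cyclic group $C_n$ and $n+1$ for the dihedral group $D_n$. Some control of derivatives is essential: for uniform approximation alone, size $d^2\operatorname{polylog}d$ suffices for every fixed group.
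\end{abstract}

\section{Introduction}

\textit{Equivariant transformers} build a symmetry group $G$ into attention, usually by arranging that the attention scores do not change when $G$ acts on the token features \cite{fuchs,assaad,octic}. \^Ong and B\"okman \cite{unified} developed this principle into a family of vision transformers (ViTs) for all discrete subgroups of $\mathrm{O}(2)$. They proved that it is complete for a single head: an ordinary single-head attention layer that happens to be equivariant belongs to their family. They also proved that their $G$-equivariant models embed into their $H$-equivariant models for every subgroup $H\le G$.

The completeness theorem does not carry over to several heads, because $G$ can permute the heads instead of fixing each one \cite{platonic,tradeoffs}. This compares one layer with one layer, however. A transformer also has depth, multilayer perceptrons (MLPs), and a free choice of hidden representations. One might hope that these restore completeness at a modest price, such as the factor $|G|$ paid by group averaging.

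In this paper, we show that for smooth networks the price is a power of the width $d$, and we identify the power. It is the \textit{Noether number} $\beta(G)$, the largest degree ever needed to generate a ring of polynomial $G$-invariants. As in the completeness theorem, we study maps on token sequences without positional encodings. The size of a network is the total dimension of its keys and values, which for the blocks of Ref.~\cite{unified} equals twice the product of depth and width.

Our lower bound (Theorem~\ref{thm:lower}) concerns one explicit attention layer of size $2d$. Matching its first $r$ derivatives to a small accuracy $\varepsilon$ on $L$ tokens requires invariant-score networks of size
\[
\Omega\big(\min\{d^{r},\,Ld,\,\varepsilon^{-2}\}\big),\qquad 2\le r\le\beta(G),
\]
regardless of their depth and of the complexity of their MLPs. Our upper bound (Theorem~\ref{thm:upper}) shows that two blocks of size $d^{\min\{\beta(G),\,r+2\}}$ suffice, up to logarithmic factors, for any bias-free equivariant layer with bounded weights and a bounded number of heads. For $r\ge\beta(G)$, long sequences, and small inverse-polynomial error, the two exponents agree. In this regime, the flipping-, $D_4$-, and $D_6$-equivariant blocks of Ref.~\cite{unified} need size about $d^2$, $d^5$, and $d^7$, respectively.

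\section{Related Works}

The closest work is the sequel \cite{tradeoffs} to Ref.~\cite{unified}. It classifies equivariant multi-head attention layers in terms of an action of $G$ on clusters of heads, and it shows that in general no single polynomially parameterized layer of the same shape covers them all. Ref.~\cite{looped} extends this analysis to an iterated attention layer and computes minimum head counts, and Ref.~\cite{identifiable} derives layerwise equivariance from identifiability. These results concern exact representation and rest on recovering the weights from the function. They give no lower bound for deep networks with unrestricted MLPs. The Platonic Transformer \cite{platonic} uses permuted heads, and Section~4.2 of that paper argues that they are more expressive than invariant scores. To our knowledge, the size of this advantage has not previously been bounded from below at arbitrary depth.

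In technique, our lower bound is nearest to the separation of Zweig and Bruna \cite{zweig}, who use power sums and a rank argument to bound the width of analytic networks on sets. Polynomial width suffices for continuous networks on sets \cite{wang}, and we find a similar dependence on regularity. Our last step is the standard rank estimate for a perturbed identity matrix \cite{alon}.

Degree bounds for invariants have been used before to construct universal networks \cite{maron}, as has the description of equivariant maps as a module over the invariants \cite{blumsmith}. One of our two constructions builds on these ideas. The other combines the shifted grids of Kolmogorov and Ostrand \cite{ostrand} with weighted frames in the spirit of Ref.~\cite{frames}.

\section{Invariant theory preliminaries}
\label{sec:prelim}

Throughout, $G$ is a finite group and $\Gamma$ is a nontrivial quotient of $G$. The main case is $\Gamma=G$. Representations are real, finite-dimensional, and orthogonal, and \textit{smooth} means $C^\infty$.

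For a $\Gamma$-representation $U$, let $P(U)$ be the ring of complex-valued polynomials on $U$. A subscript $r$ selects the homogeneous part of degree $r$, and a subscript $+$ selects the polynomials without constant term.

\begin{definition}
The \textbf{Noether number} $\beta(\Gamma)$ is the least integer $\beta$ such that, for every $U$, the invariant ring $P(U)^\Gamma$ is generated by elements of degree at most $\beta$.
\end{definition}

The number is unchanged if real coefficients are used. It is also unchanged if complex representations are allowed, since each of them is a summand of a complexified real one. We have $2\le\beta(\Gamma)\le|\Gamma|$, where the upper bound is Noether's theorem. We will use two further known facts.
\begin{enumerate}[label=(F\arabic*)]
\item For the cyclic group of order $n$ and the dihedral group of order $2n$, one has $\beta(C_n)=n$ and $\beta(D_n)=n+1$ \cite{schmid}.
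\item For every $U$, the real polynomials on $U$ are generated, as a module over the invariants, by homogeneous elements of degree at most $\beta(\Gamma)-1$ \cite[Lemma~1.6]{cd}.
\end{enumerate}

From now on, $\beta:=\beta(\Gamma)$. Two homogeneous ideals will be important:
\[
\cI(U):=P(U)^\Gamma_+\cdot P(U),\qquad \cJ(U):=P(U)^\Gamma_+\cdot P(U)_+ .
\]
Pullback along an equivariant linear map $U'\to U$ sends $\cI(U)$ into $\cI(U')$ and $\cJ(U)$ into $\cJ(U')$. Let $(t_\gamma)_{\gamma\in\Gamma}$ be the coordinates on the regular representation $\R^\Gamma$, and let $e$ be the identity element. A variant of Noether's classical argument, given in Appendix~\ref{app:lemma}, yields the following.

\begin{lemma}
\label{lem:power}
We have $t_e^r\notin\cJ(\R^\Gamma)$ for $r\le\beta$, and $t_e^r\notin\cI(\R^\Gamma)$ for $r\le\beta-1$.
\end{lemma}

\section{Results}

Let $V$ be a $G$-representation of dimension $d\ge2$. The group acts on a sequence $x=(x_1,\dots,x_L)\in V^L$ token by token. We equip $V^L$ with the norm $\|x\|=\max_a|x_a|$. For a smooth map $F:V^L\to V^L$, we write
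\[
\|F\|_r:=\max_{0\le k\le r}\ \sup_{\|x\|\le1}\|\nabla^kF(x)\|,
\]
where the $k$-th derivative carries the operator norm of a multilinear map. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $G$, the order $r$, and the number $h$ of heads in the layer being simulated.

\subsection{Two Kinds of Multi-head Self-Attention}

We first describe the layers to be simulated.

\begin{definition}
\label{def:target}
Let $X$ be a $\Gamma$-set with $h$ elements. For $i\in X$, let $M_i,R_i\in\mathrm{End}(V)$ have operator norm at most $1$ and satisfy $M_{gi}=gM_ig^{-1}$ and $R_{gi}=gR_ig^{-1}$ for all $g\in G$. The map
\[
A(x)_a=\sum_{i\in X}\sum_{b=1}^L\softmax_b\big(\ip{x_a}{M_ix_b}\big)\,R_ix_b
\]
is a \textbf{head-permuting layer of type $\Gamma$}.
\end{definition}

Every such layer is $G$-equivariant. Conversely, Theorem~1 of Ref.~\cite{tradeoffs} states that for $L\ge3$, every $G$-equivariant bias-free multi-head attention layer has this form with $\Gamma=G$, apart from the norm bound. To obtain it, one merges heads with equal $M_i$ and discards those whose merged $R_i$ vanishes. Replacing the norm bound by any other constant affects only the constants in our upper bound.

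Our hard example is the simplest one. Let $V$ be the space of functions $\Gamma\to\R^m$, that is, $m$ copies of the regular representation, so that $d=|\Gamma|m$. Define
\begin{equation}
\label{eq:regular}
A_\Gamma(x)_a(\gamma):=\sum_{b=1}^L\softmax_b\big(\ip{x_a(\gamma)}{x_b(\gamma)}\big)\,x_b(\gamma),\qquad\gamma\in\Gamma .
\end{equation}
This is ordinary attention with $|\Gamma|$ heads of dimension $m$, whose query, key, value, and output matrices all equal the identity.

Next, we describe the networks that perform the simulation.

\begin{definition}
\label{def:network}
An \textbf{invariant-score layer} maps a sequence $z$ of tokens in a representation $W$ to the sequence
\[
z'_a=\Theta(z_a,o_{1,a},o_{2,a},\dots),\qquad
o_{j,a}=\sum_b\softmax_b\big(\ip{q_j(z_a)}{k_j(z_b)}\big)\,v_j(z_b).
\]
Here, $j$ runs over finitely many heads, possibly none. The maps $q_j,k_j:W\to Q_j$, $v_j:W\to Y_j$, and $\Theta$ are arbitrary smooth equivariant maps between $G$-representations. An \textbf{invariant-score transformer} $F:V^L\to V^L$ is a composition of any number of such layers. It may append extra tokens with fixed $G$-invariant initial values, which are discarded at the end. Its \textbf{size} is
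\[
S(F):=\sum_{\text{layers}}\ \sum_j\,(\dim Q_j+\dim Y_j).
\]
\end{definition}

A stack of $\delta$ blocks from Ref.~\cite{unified} with feature space $W$ and a smooth activation, such as GELU, is of this form with $S=2\delta\dim W$. This holds for both coupled and irrep-wise attention, for every choice of $G$-sets in the MLPs, and in the presence of a class token.

\subsection{The Lower Bound Theorem}

\begin{theorem}
\label{thm:lower}
Let $2\le r\le\beta(\Gamma)$, let $m,L\ge2r$, and put $d=|\Gamma|m$. There is a constant $c>0$ such that the following holds for $0\le\varepsilon\le c$.
\begin{enumerate}[label=(\roman*)]
\item Every invariant-score transformer $F$ with $\|F-A_\Gamma\|_r\le\varepsilon$ satisfies
\[
S(F)\ \ge\ c\,\min\{d^r,\ Ld,\ \varepsilon^{-2}\}.
\]
\item If $r<\beta(\Gamma)$, the same bound holds for the total value dimension $\sum\dim Y_j$ alone, even when each score is an arbitrary smooth $G$-invariant function of $(z_a,z_b)$.
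\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We fix many distinct $G$-invariant tokens, called probes, and perturb the remaining tokens along the $r$-th roots of unity. By symmetry, the probes notice nothing below order $r$, so their MLPs act linearly on the perturbation. At order $r$, all nonlinear effects of an invariant score fall into the ideal $\cJ$. Modulo $\cJ$, each key or value coordinate in the network thus contributes at most one polynomial, and all probes must share these polynomials. The layer $A_\Gamma$ delivers on the order of $d^r$ independent ones.

The proof gives explicit counts. For example, take $G=\Gamma=C_n$ and $m=4n$, so that $d=4n^2$. Representing $A_\Gamma$ exactly on $L\ge2\binom{2n}{n-1}$ tokens requires size at least $2n\binom{2n}{n-1}\ge2^{\sqrt d/2}$. Hence, no polynomial in $d$ bounds the cost of exact representation for all discrete subgroups of $\mathrm{O}(2)$ at once.

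\subsection{How tight is this bound?}

\begin{theorem}
\label{thm:upper}
Let $A$ be a head-permuting layer of type $\Gamma$ with $h$ heads, let $r\ge0$, and let $0<\varepsilon\le\frac12$. There is an invariant-score transformer $F$ such that $\|F-A\|_r\le\varepsilon$ for every $L$, and
\[
S(F)\ \le\ C\,d^{\min\{\beta(\Gamma),\,r+2\}}\,\log^C(d/\varepsilon).
\]
Moreover, $F$ can be taken to consist of two blocks from Ref.~\cite{unified}, placed between equivariant linear maps, with coupled attention, sufficiently wide MLPs, and any prescribed smooth nonpolynomial activation.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Combining it with Theorem~\ref{thm:lower} at order $\beta$ determines the exponent.

\begin{corollary}
\label{cor:tight}
Fix $r\ge\beta$ and $k\ge\beta/2$. As $d=|\Gamma|m\to\infty$ with $L\ge d^{\beta-1}$, the least size of an invariant-score transformer with $\|F-A_\Gamma\|_r\le d^{-k}$ lies between $c\,d^\beta$ and $d^\beta(\log d)^{O(1)}$. The upper estimate holds for every layer of type $\Gamma$ with a bounded number of heads.
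\end{corollary}

Table~\ref{tab:exponents} lists the exponents given by (F1).

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
group & $D_1$ (flip) & $C_4$ & $D_4$ & $C_6$ & $D_6$ & $C_n$ & $D_n$\\
\hline
heads of $A_\Gamma$ & 2 & 4 & 8 & 6 & 12 & $n$ & $2n$\\
\hline
exponent of $d$ & 2 & 4 & 5 & 6 & 7 & $n$ & $n+1$\\
\hline
\end{tabular}
\caption{Optimal exponents in the setting of Corollary~\ref{cor:tight}, for $\Gamma=G\le\mathrm{O}(2)$.}
\label{tab:exponents}
\end{table}

The case $r=0$ of Theorem~\ref{thm:upper} shows that no exponent above $2$ can be proved from uniform error alone. A small network can reach a small uniform error only by having large derivatives, as we prove in Appendix~\ref{app:uniform}.

\begin{corollary}
\label{cor:uniform}
Let $m\ge2\beta$ and $L\ge d^{\beta-1}$. Every invariant-score transformer with $S(F)\le c\,d^\beta$ satisfies
\[
\|F-A_\Gamma\|_0\ \ge\ c\,d^{-\beta(\beta+1)/2}\,\big(1+\|F\|_{\beta+1}\big)^{-\beta}.
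\]
\end{corollary}

Among networks with polynomially bounded $\|F\|_{\beta+1}$, there is therefore a threshold near size $d^\beta$. Below $c\,d^\beta$, the uniform error is at least $d^{-O(1)}$. At size $d^\beta\operatorname{polylog}d$, Theorem~\ref{thm:upper} with $r=\beta+1$ gives error $d^{-\log d}$.

\subsection{Reversing the Embedding Theorem}

The embedding theorem of Ref.~\cite{unified} passes from $G$ to a subgroup $H$ at no cost. Our results price the opposite direction for an attention layer. Let $N$ be the smallest normal subgroup of $G$ containing $H$, and let $L\ge3$. Consider a bias-free attention layer of the $H$-equivariant architecture that is in fact $G$-equivariant. Its matrices $M_i$ commute with $H$. In the classification quoted after Definition~\ref{def:target}, $H$ therefore fixes every merged head, and so does $N$.

If $N=G$, the layer already has $G$-invariant scores. Otherwise, it has type $G/N$, apart from the norm bound. The layer $A_{G/N}$ is itself an example, since $H$ acts trivially on its feature space. In the setting of Corollary~\ref{cor:tight}, the optimal exponent for converting $H$-invariant scores into $G$-invariant scores is thus $\beta(G/N)$. For instance, it equals $2$ for $C_n\le D_n$.

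\section{Limitations and Future Work}

Our lower bound applies to transformer blocks without positional encodings. A ViT that adds its own absolute positional encodings can distinguish the tokens that our proof needs to be interchangeable, and we make no claim about such models. The bound also requires smooth token-wise maps, which excludes ReLU.

The full exponent is established only for $L\ge d^{\beta-1}$. For shorter sequences our lower bound is of order $Ld$, and we do not know whether this is tight. Our upper bound does not count the hidden neurons of the MLPs and does not control the magnitude of the weights.

Finally, for $2\le r<\beta$ we locate the optimal exponent only between $r$ and $\min\{\beta,r+2\}$. For uniform approximation with no restriction on derivatives, we have no superlinear lower bound. It would be interesting to know whether quadratic size is necessary there.

\appendix

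\section{Proof of Lemma \ref{lem:power}}
\label{app:lemma}

Since $\cJ$ is an ideal and $t_e\cI\subset\cJ$, it is enough to show that $t_e^\beta\notin\cJ(\R^\Gamma)$. Suppose otherwise. By the definition of $\beta$, some representation $U$ has a homogeneous invariant $f$ of degree $\beta$ that is not a polynomial in invariants of lower degree.

For any real linear form $\ell$ on $U$, the map $u\mapsto(\ell(\gamma^{-1}u))_{\gamma\in\Gamma}$ from $U$ to $\R^\Gamma$ is equivariant and pulls $t_e$ back to $\ell$. Hence $\ell^\beta\in\cJ(U)$. These powers span $P(U)_\beta$, so $f=\sum_kf_kp_k$, where all factors are homogeneous of degree strictly between $0$ and $\beta$, and the $f_k$ are invariant. Averaging over $\Gamma$ makes the $p_k$ invariant as well. This contradicts the choice of $f$. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We prove (i) in five steps and then give the changes needed for (ii). Write $P=P(V)$ and $\cJ=\cJ(V)$. Since $G$ acts on $V$ through $\Gamma$, the two groups have the same invariants in $P$.

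\medskip\noindent\textit{Step 1: the inputs.}
Let $\mu=\lfloor L/2r\rfloor$, so that $L/4\le r\mu\le L/2$. Select $r$ disjoint groups of $\mu$ tokens, indexed by $s=0,\dots,r-1$, and give all tokens in group $s$ the variable value $u_s\in V$. Call the remaining tokens \textit{probes}. There are at least $\lceil L/2\rceil$ of them. Put
\[
\nu=\min\left\{\binom{\lfloor m/2\rfloor}{r-1},\ \lceil L/2\rceil\right\},\qquad\tau=(4r|\Gamma|)^{-1/2}.
\]
Choose $\nu$ probes $a$ and assign to them distinct subsets $I_a\subset\{1,\dots,\lfloor m/2\rfloor\}$ of size $r-1$. Set $x_a(\gamma)=\tau\mathbf 1_{I_a}$ for every $\gamma\in\Gamma$, and set the other probes to zero. All probes are $G$-invariant. The input $x^0$ at which all $u_s$ vanish satisfies $\|x^0\|\le\frac12$. The only consequence of the hypothesis that we will use is
\begin{equation}
\label{eq:onepoint}
\|\nabla^r(F-A_\Gamma)(x^0)\|\le\varepsilon .
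\end{equation}

\medskip\noindent\textit{Step 2: jets along roots of unity.}
Let $\omega$ be a primitive $r$-th root of unity. For a smooth function $\varphi(u_0,\dots,u_{r-1})$, take its Taylor polynomial of order $r$ at the origin and substitute $u_s=\omega^su$. We call the result the \textit{jet} $[\varphi]$ and regard it as a polynomial in $u\in V$ modulo terms of degree above $r$. Its part of degree $k$ is written $[\varphi]_k$. Taking jets respects sums and products. By the chain rule, $[\Theta(\varphi)]$ is the Taylor polynomial of $\Theta$ at $\varphi(0)$, evaluated at $[\varphi]$.

Every feature and score in $F$ is a smooth function of $(u_0,\dots,u_{r-1})$. These functions have two symmetries.
\begin{enumerate}[label=(\alph*)]
\item The probes are fixed by $G$, so every feature is an equivariant function of the $u_s$ and every score is an invariant one. The jet of a score is therefore a $G$-invariant polynomial.
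\item The layers commute with permutations of the tokens, and a cyclic shift of the groups replaces $u$ by $\omega u$. Thus the jet of a probe feature is unchanged by $u\mapsto\omega u$. If a feature of a token in group $0$ has jet $p(u)$, then the same feature in group $s$ has jet $p(\omega^su)$.
\end{enumerate}
Here and in Step~3, any extra tokens appended by $F$ are counted as probes. We also note that
\begin{equation}
\label{eq:filter}
\sum_{s=0}^{r-1}[\varphi](\omega^su)=r\big([\varphi]_0+[\varphi]_r(u)\big).
\end{equation}

\medskip\noindent\textit{Step 3: all probes share a small space of polynomials.}
For each head in each layer, consider the key $k$ and the value $v$ of a token in group $0$. Let $E\subset P_r$ be the complex span of all coordinates of all the $[k]_r$ and $[v]_r$. Then $\dim E\le S(F)$. Call a vector-valued function \textit{admissible} if each coordinate of its jet lies in $\C\oplus(E+\cJ_r)$. If $\varphi$ is admissible and $\Theta$ is smooth near $\varphi(0)$, then
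\[
[\Theta(\varphi)]=\Theta(\varphi(0))+\nabla\Theta(\varphi(0))\,[\varphi]_r,
\]
so $\Theta(\varphi)$ is admissible too.

We claim that every probe feature is admissible. Initially these features are constant. Assume the claim at the input of a layer, and fix a probe and a head. The head output is a ratio
\[
\frac{\sum_b\exp(\sigma_b)\,v_b}{\sum_b\exp(\sigma_b)}
\]
with positive denominator, where $\sigma_b$ and $v_b$ are the score and value of token $b$. It suffices to show that both sums are admissible. A term in which $b$ is a probe is a smooth function of admissible features, and hence admissible.

For the other terms, let $q$ be the query of our probe, let $k$ and $v$ be the key and value in group $0$, and let $\sigma=\ip{q}{k}$. By (b) and Eq.~\eqref{eq:filter}, the $r$ groups together contribute
\[
r\mu\big([\exp(\sigma)v]_0+[\exp(\sigma)v]_r\big)
\]
to the jet of the numerator. Expand the exponential around $[\sigma]_0$. A term of degree $r$ with at least two factors of positive degree contains some $[\sigma]_j$ with $0<j<r$. This factor is invariant by (a), so the coordinates of the term lie in $\cJ_r$. Consequently,
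\begin{equation}
\label{eq:key}
[\exp(\sigma)v]_r\equiv\exp([\sigma]_0)\,\big([v]_r+[\sigma]_r[v]_0\big)\pmod{\cJ_r}.
\end{equation}
Since $q$ is admissible, its jet has parts only in degrees $0$ and $r$. Extending the inner product bilinearly, we get
\[
[\sigma]_r=\ip{[q]_0}{[k]_r}+\ip{[q]_r}{[k]_0}\in E+\cJ_r .
\]
The numerator is therefore admissible. The same computation with $v=1$ handles the denominator, and the claim follows by induction over the layers.

\medskip\noindent\textit{Step 4: functionals that vanish on $\cJ_r$.}
By Lemma~\ref{lem:power}, there is a linear functional $\lambda$ on $P(\R^\Gamma)_r$ that vanishes on $\cJ(\R^\Gamma)_r$ and has $\lambda(t_e^r)=1$. We fix one, depending only on $\Gamma$ and $r$. For $\xi\in\R^m$ and $t\in\R^\Gamma$, let $t\otimes\xi\in V$ be the function $\gamma\mapsto t_\gamma\xi$. For $p\in P_r$, the expression
\[
\hat p(\xi):=\lambda\big(t\mapsto p(t\otimes\xi)\big)
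\]
is a homogeneous polynomial of degree $r$ in $\xi$. For a set $I\subset\{1,\dots,m\}$ of size $r$, let $\lambda_I(p)$ be the coefficient of $\prod_{i\in I}\xi_i$ in $\hat p$.

The map $t\mapsto t\otimes\xi$ is equivariant, so every $\lambda_I$ vanishes on $\cJ_r$. Moreover, $\lambda_I(p)$ is the average of $\hat p(\xi)\prod_{i\in I}\xi_i$ over the vectors $\xi$ with entries $\pm1$ on $I$ and $0$ elsewhere. These vectors have length $\sqrt r$, which gives
\begin{equation}
\label{eq:bounded}
|\lambda_I(p)|\le C\sup_{u\in V,\,|u|\le1}|p(u)| .
\end{equation}

\medskip\noindent\textit{Step 5: the rank argument.}
Consider the pairs $(a,i)$ in which $a$ is one of the $\nu$ chosen probes and $\lfloor m/2\rfloor<i\le m$. Their number is
\[
n=\nu\lceil m/2\rceil\ge c\min\{d^r,Ld\}.
\]
We compute the jet of the output coordinate $A_\Gamma(x)_a(e)_i$ from Eq.~\eqref{eq:regular}. Let $Z_a$ be the softmax denominator at $x^0$. All scores at $x^0$ lie in $[0,\frac14]$, so $Z_a\le\frac32L$. The probes vanish in channel $i$ and contribute nothing to the numerator. By Eq.~\eqref{eq:filter}, the jet of the numerator is homogeneous of degree $r$, and
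\[
[A_\Gamma(x)_a(e)_i]=\frac{w_a}{(r-1)!}\Big(\sum_{j\in I_a}u(e)_j\Big)^{r-1}u(e)_i,\qquad
w_a:=\frac{r\mu\,\tau^{r-1}}{Z_a}\ge\frac{\tau^{r-1}}6 .
\]
For this polynomial $p$, we have $\hat p(\xi)=w_a(\sum_{j\in I_a}\xi_j)^{r-1}\xi_i/(r-1)!$. Hence $\lambda_{I_{a'}\cup\{i'\}}(p)$ equals $w_a$ if $(a',i')=(a,i)$, and it vanishes otherwise.

Now form the $n\times n$ matrix
\[
B_{(a,i),(a',i')}:=w_a^{-1}\,\lambda_{I_{a'}\cup\{i'\}}\big([F(x)_a(e)_i]_r\big).
\]
By Steps 3 and 4, its rows lie in a linear image of $E$, so $\operatorname{rank}B\le S(F)$. With $A_\Gamma$ in place of $F$, it would be the identity matrix. In particular, $S(F)\ge n$ when $\varepsilon=0$.

In general, $[F-A_\Gamma]_r(u)$ is $\frac1{r!}\nabla^r(F-A_\Gamma)(x^0)$ evaluated $r$ times on the complex sequence that equals $\omega^su$ on group $s$ and zero on the probes. The real and imaginary parts of this sequence have norm at most $|u|$. By Eq.~\eqref{eq:onepoint}, each coordinate of $[F-A_\Gamma]_r(u)$ has modulus at most $2^r\varepsilon|u|^r$. By Eq.~\eqref{eq:bounded}, each entry of $B$ is then within $\varepsilon':=C\varepsilon$ of the corresponding entry of the identity. If $\varepsilon'\le\frac12$, the Cauchy--Schwarz inequality for the singular values gives
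\[
\operatorname{rank}B\ \ge\ \frac{|\operatorname{tr}B|^2}{\|B\|_{\mathrm F}^2}\ \ge\ \frac{n^2/4}{9n/4+n^2\varepsilon'^2}\ \ge\ \min\Big\{\frac n{18},\ \frac1{8\varepsilon'^2}\Big\}.
\]
This proves (i).

\medskip\noindent\textit{Step 6: arbitrary invariant scores.}
For (ii), replace $\cJ$ by $\cI$ throughout, and let $E$ be spanned by the coordinates of the $[v]_r$ only. Properties (a) and (b) still hold. Since $[\sigma]_r$ is invariant, it lies in $\cI_r$. Thus Eq.~\eqref{eq:key} completes Step~3 without any use of the form of the score. Lemma~\ref{lem:power} supplies $\lambda$ because $r<\beta$, and Steps 4 and 5 are unchanged. \qed

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

For a smooth function $\psi(y,z)$ on $V\times V$, let $\|\psi\|_r$ be its $C^r$ norm on $\max\{|y|,|z|\}\le1$, and write
\[
\E_a\psi:=\frac1L\sum_{b=1}^L\psi(x_a,x_b).
\]
The map $x\mapsto(\E_a\psi)_a$ has $C^r$ norm at most $\|\psi\|_r$, for every $L$. With $t_i(y,z):=\ip{y}{M_iz}$, the layer to be simulated is
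\begin{equation}
\label{eq:ratio}
A(x)_a=\sum_{i\in X}\frac{\E_a\big(\exp(t_i)R_iz\big)}{\E_a\exp(t_i)} .
\end{equation}
On the unit balls we have $|t_i|\le1$ and $\|t_i\|_r\le2$. In particular, $\|A\|_r\le C$.

\medskip\noindent\textit{Step 1: invariant heads compute moments.}

\begin{lemma}
\label{lem:moments}
Let $\Phi_1,\dots,\Phi_p,\Psi:V\to T$ be smooth equivariant maps, and let $f_l(y,z)=\ip{\Phi_l(y)}{\Psi(z)}$. For every $K\ge0$ and $\varepsilon_1>0$, there are $(K+1)^p$ invariant-score heads with key and value space $T$ that have the following property. A polynomial map of their outputs at $a$ and of the $\Phi_l(x_a)$ approximates all the moments
\[
\E_a\big(f^\alpha\,\Psi(z)\big),\qquad f^\alpha=f_1^{\alpha_1}\cdots f_p^{\alpha_p},\quad|\alpha|\le K,
\]
to within $\varepsilon_1$ in $C^r$ norm, for every $L$.
\end{lemma}

\begin{proof}
For $\theta\in\R^p$, the head with query $\sum_l\theta_l\Phi_l$, key $\Psi$, and value $\Psi$ outputs
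\[
o_a(\theta)=\frac{\E_a\big(\exp(\theta\cdot f)\Psi(z)\big)}{Z_a(\theta)},\qquad Z_a(\theta):=\E_a\exp(\theta\cdot f).
\]
We have $Z_a(0)=1$ and $\partial_lZ_a=Z_a\ip{\Phi_l(x_a)}{o_a}$. By induction, $\partial^\alpha Z_a(0)$ is a polynomial in the $\Phi_l(x_a)$ and in the derivatives of $o_a$ at $0$ of order below $|\alpha|$. The desired moment equals $\partial^\alpha(Z_ao_a)(0)$. It is therefore a polynomial, independent of $L$, in the $\Phi_l(x_a)$ and in the derivatives of $o_a$ at $0$ of order at most $K$.

Replace these derivatives by forward difference quotients on the grid $\theta\in\eta\{0,\dots,K\}^p$. For $|\theta|\le1$ and $\|x\|\le1$, the function $o_a$ is a ratio of averages whose denominator is bounded below. Its derivatives in $(\theta,x)$ of any fixed order are thus bounded independently of $L$. As $\eta\to0$, the difference quotients converge in $C^r$ norm, uniformly in $L$.
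\end{proof}

\noindent\textit{Step 2: reduction to kernels.}
Given several applications of Lemma~\ref{lem:moments}, call a kernel \textit{available} if it is a finite sum of terms $\Xi(y)\,f^\alpha(y,z)\Psi(z)$. Here, $f^\alpha\Psi$ is one of the kernels covered by these applications, and $\Xi(y)$ is a linear map depending smoothly on $y$. For an available kernel $\psi$, a smooth function of $x_a$ and the head outputs approximates $\E_a\psi$ arbitrarily well, with a number of heads that does not depend on the accuracy.

Suppose that for each $i\in X$ we have a scalar kernel $\psi_i$ such that
\begin{equation}
\label{eq:goal}
\|\psi_i-\exp(t_i)\|_r\le c\varepsilon,\qquad\text{and both $\psi_i$ and $\psi_iR_iz$ are available.}
\end{equation}
Substitute the resulting approximations into Eq.~\eqref{eq:ratio}. The denominators stay above $\frac14$, so division can be replaced by a globally smooth function. For small $c$, this gives a smooth token-wise map $\Theta$ whose output is within $\varepsilon/2$ of $A$ in $C^r$ norm.

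To make $\Theta$ equivariant, replace it by $|G|^{-1}\sum_gg^{-1}\circ\Theta\circ g$. The head outputs are equivariant, so this averages the whole layer over $G$. The error does not increase, because $A$ is equivariant and $G$ acts by isometries. It remains to achieve Eq.~\eqref{eq:goal}, which we do in two ways.

\medskip\noindent\textit{Step 3: the exponent $\beta$.}
Let $T=\bigoplus_{k=0}^\beta V^{\otimes k}$ and $\Psi(z)=(z^{\otimes k})_{k\le\beta}$, so that $\dim T\le2d^\beta$. Every polynomial of degree at most $\beta$ in $z$ is a linear function of $\Psi(z)$.

Choose real homogeneous generators of degrees between $1$ and $\beta$ for the $\Gamma$-invariants on $\R^X$. Their number $p$ is at most $C$. Let $f_1,\dots,f_p$ be these generators evaluated at $t(y,z)=(t_i(y,z))_{i\in X}$. Since $t_{gi}(gy,gz)=t_i(y,z)$, we have $f_l(gy,gz)=f_l(y,z)$. Each $f_l$ has degree at most $\beta$ in $z$, so $f_l=\ip{\Phi_l(y)}{\Psi(z)}$ for a polynomial map $\Phi_l$. Averaging over $G$ makes $\Phi_l$ equivariant and preserves this identity.

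Let $\psi_i=\sum_{k\le K}t_i^k/k!$. It satisfies the error bound in Eq.~\eqref{eq:goal} for some $K\le C\log(1/\varepsilon)$. By (F2) and homogeneity,
\[
\psi_i=\sum_{|\alpha|\le K}f^\alpha\,b_{i,\alpha}(t)
\]
for polynomials $b_{i,\alpha}$ of degree at most $\beta-1$. Both $b_{i,\alpha}(t)$ and $b_{i,\alpha}(t)R_iz$ have degree at most $\beta$ in $z$. One application of Lemma~\ref{lem:moments} therefore makes all the required kernels available, at size $2(K+1)^p\dim T\le Cd^\beta\log^C(d/\varepsilon)$.

\medskip\noindent\textit{Step 4: shifted grids.}
For the second construction, we need local representatives of the $G$-orbits in $V$. Let $\mathcal L$ be the set of $G$-translates of the coordinate functions in an orthonormal basis, so that $|\mathcal L|\le|G|d$. Put $J=4|G|d$ and fix $0<\eta\le d^{-1/2}$. For $0\le j<J$, the hyperplanes
\[
\ell(y)\in\eta\,(\mathbb Z+j/J),\qquad\ell\in\mathcal L,
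\]
cut $V$ into open \textit{$j$-cells} of diameter at most $\eta\sqrt d$. The group $G$ permutes the $j$-cells.

Let $\zeta:\R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ within distance $\frac1{4J}$ of $\mathbb Z$, and equal to $1$ at distance at least $\frac1{2J}$ from $\mathbb Z$. We can arrange that $|\zeta^{(k)}|\le CJ^k$ for $k\le r$. Define the invariant functions
\[
\rho_j(y)=\prod_{\ell\in\mathcal L}\zeta\big(\ell(y)/\eta-j/J\big),\qquad
\kappa(y,z)=\frac1J\sum_{j}\rho_j(y)\rho_j(z).
\]
For given $y$ and $\ell$, the corresponding factor differs from $1$ for at most one $j$. Hence $\rho_j(y)=1$ for at least three quarters of the indices $j$, and $\frac12\le\kappa\le1$.

From each $G$-orbit of $j$-cells, choose a cell $\Omega$ and a point $y_\Omega\in\Omega$. For $y$ in a cell of this orbit and $g\in G$, set
\[
\pi_j(y)=y_\Omega,\qquad\chi_{j,g}(y)=\frac{\rho_j(y)\,\mathbf 1[y\in g\Omega]}{|\mathrm{Stab}_G(\Omega)|}.
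\]
Extended by zero to the hyperplanes, the functions $\chi_{j,g}$ are smooth and satisfy
\[
\sum_g\chi_{j,g}=\rho_j,\qquad\chi_{j,g'g}(g'y)=\chi_{j,g}(y),\qquad
|y-g\pi_j(y)|\le\eta\sqrt d\ \text{ on }\operatorname{supp}\chi_{j,g}.
\]
We make $\pi_j$ smooth by multiplying it by an invariant cutoff, built like $\rho_j$, that vanishes near the hyperplanes and equals $1$ near $\operatorname{supp}\rho_j$. The map $\pi_j$ is invariant, so we may regard it as an equivariant map into the trivial representation $\R^d$. It is locally constant near $\operatorname{supp}\rho_j$. For $k\le r$, the $k$-th derivatives of $\chi_{j,g}$, $\kappa$, and $1/\kappa$ have norm at most $C(d^2/\eta)^k$.

\medskip\noindent\textit{Step 5: the exponent $r+2$.}
For each $(i,j,g,g')$, consider the invariant score $s(y,z)=\ip{g\pi_j(y)}{M_i\,g'\pi_j(z)}$, whose indices we suppress. Define
\begin{equation}
\label{eq:glue}
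\tilde\psi_i(y,z)=\frac1{J\kappa}\sum_{j,g,g'}\chi_{j,g}(y)\,\chi_{j,g'}(z)\,\exp(s)\sum_{k=0}^r\frac{(t_i-s)^k}{k!}.
\end{equation}
The weights $\chi_{j,g}(y)\chi_{j,g'}(z)/(J\kappa)$ sum to $1$. Within the unit balls and on the support of a weight, $s$ is locally constant, $|t_i-s|\le3\eta\sqrt d$, and $|s|\le4$. There, the expression multiplying the weight differs from $\exp(t_i)$ by a Taylor remainder whose $k$-th derivative is at most $C(\eta\sqrt d)^{r+1-k}$ for $k\le r$. The Leibniz rule gives $\|\tilde\psi_i-\exp(t_i)\|_r\le d^C\eta$. We choose $\eta=c\varepsilon d^{-C}$.

Obtain $\psi_i$ from Eq.~\eqref{eq:glue} by replacing $1/\kappa$ with $\sum_{k\le K}(1-\kappa)^k$ and $\exp(s)$ with $\sum_{k\le K}s^k/k!$. Since $|1-\kappa|\le\frac12$ and $|s|\le4$, we get $\|\psi_i-\tilde\psi_i\|_r\le(Kd/\eta)^C\,2^{-K}$. The error bound in Eq.~\eqref{eq:goal} thus holds for some $K\le C\log(d/\varepsilon)$.

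For each $(i,j,g,g')$, apply Lemma~\ref{lem:moments} with $p=2$, $(f_1,f_2)=(s,\kappa)$, degree $2K+r$, and
\[
\Psi(z)=\Big(\pi_j(z),\ \big(\rho_{j'}(z)\big)_{j'<J},\ \big(\chi_{j,g''}(z)\,z^{\otimes k}\big)_{g''\in G,\,k\le r+1}\Big).
\]
This is an equivariant map into
\[
T=\R^d\oplus\R^J\oplus\Big(\R^G\otimes\bigoplus_{k\le r+1}V^{\otimes k}\Big),
\]
where $G$ acts trivially on the first two summands. The kernels $s$ and $\kappa$ are inner products of these two components with smooth invariant functions of $y$, as the lemma requires. Expanding the powers of $t_i-s$ shows that $\psi_i$ and $\psi_iR_iz$ are available. There are $hJ|G|^2\le Cd$ applications, and $\dim T\le Cd^{r+1}$. The total size is at most $Cd^{r+2}\log^2(d/\varepsilon)$.

\medskip\noindent\textit{Step 6: two standard blocks.}
Either construction yields a single layer with some number $h'$ of heads, all having the same key and value space $T$. Take as feature space $W$ the direct sum of $3h'+2$ copies of $T\oplus V$, with one coupled attention head per copy. We use these copies to store the input, the $h'$ queries, the $h'$ keys (which equal the values), the $h'$ head outputs, and the result.

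A linear map writes the input into $W$. The first block has zero attention output, and its MLP writes the queries and keys. In the second block, linear maps route these to $h'$ of the heads and store the head outputs, after which the MLP evaluates $\Theta$. A linear projection reads off the result. The size is $4\dim W$, which is within a constant factor of the previous size.

For a smooth nonpolynomial activation, MLPs with one hidden layer approximate any smooth map in $C^r$ norm on compact sets \cite[Theorem~4.1]{pinkus}. Averaging such an MLP over $G$ gives an equivariant MLP whose hidden layer consists of regular $G$-sets. On a ball centered at the origin, this does not increase the error against an equivariant map. The arguments of $\Theta$ and their derivatives are bounded independently of $L$. We first choose the second MLP to approximate $\Theta$ on a ball containing these arguments in its interior, and then choose the first MLP accurately enough. The additional error can be made at most $\varepsilon/2$ for every $L$. \qed

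\section{Proof of Corollary \ref{cor:uniform}}
\label{app:uniform}

Put $\Lambda=1+\|F\|_{\beta+1}$. The proof of Theorem~\ref{thm:lower} uses only Eq.~\eqref{eq:onepoint}. With $r=\beta$, $Ld\ge d^\beta$, and $S(F)\le c\,d^\beta$ for a small enough constant, it gives
\[
\|\nabla^\beta(F-A_\Gamma)(x^0)\|\ge c\,d^{-\beta/2}.
\]
By polarization, there are a unit vector $w\in V^L$ and a functional $\ell$ of norm one such that
\[
\varphi(s):=\ell\big((F-A_\Gamma)(x^0+sw)\big)
\]
satisfies $|\varphi^{(\beta)}(0)|\ge c\,d^{-\beta/2}$. On $[0,\frac12]$, we have $|\varphi|\le\|F-A_\Gamma\|_0$ and $|\varphi^{(\beta+1)}|\le C\Lambda$. Comparing $\varphi^{(\beta)}(0)$ with the forward difference quotient of order $\beta$ and step $\eta\le1/(2\beta)$ yields
\[
c\,d^{-\beta/2}\ \le\ 2^\beta\eta^{-\beta}\|F-A_\Gamma\|_0+C\eta\Lambda .
\]
Taking $\eta$ to be a sufficiently small constant multiple of $d^{-\beta/2}/\Lambda$ proves the claim. \qed

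\end{document}
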